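# Finite Bol-loops without a Finite Basis of Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wagner and Wopperer obtained Bol-loops of order $3\cdot 2^n$ from a generalised semidirect product of groups. We ask whether the Bol-loops which this product makes from finite groups have finitely based laws, as finite groups do. The answer is yes for their loops and no in general. For every prime $p$ we construct a Bol-loop $(C_p)^6\rtimes (C_p)^3$ which lies in no finitely based locally finite variety. We also give a Bol-loop of exponent 2 and order 128 with the same property. Hence the theorem of Oates and Powell extends neither to Bol-loops nor to Bruck loops.

**Key words:** Bol-loop; Bruck loop; semidirect product; law; finite basis.

**Mathematics Subject Classification:** 20N05, 08B05

## 1 Introduction

Oates and Powell [16] proved that the laws of a finite group follow from finitely many of them. The same holds for finite commutative Moufang loops (Evans [4]) and for centrally nilpotent loops of prime power order (Vaughan-Lee [19]). The latter class contains all Moufang loops of prime power order [7, 8]. For arbitrary finite loops the statement is false (Vaughan-Lee [18]). To our knowledge it has not been decided for Bol-loops.

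We regard loops as algebras with the operations $\cdot$, $\backslash$, $/$ and $1$, so that every law can be written as $w=1$. A *Bol-loop* is a loop satisfying $x(y(xz))=(x(yx))z$. A *Bruck loop* is a Bol-loop with $(xy)^{-1}=x^{-1}y^{-1}$; every Bol-loop of exponent 2 is one.

A loop is *finitely based* if its laws follow from finitely many of them. A finite loop $L$ is *inherently nonfinitely based* if it lies in no finitely based locally finite variety. In that case no finite loop containing $L$ is finitely based. A finite set of laws involves boundedly many variables, so the following condition is sufficient:

$(*)$ For every $k$ there is a finitely generated infinite loop satisfying all laws of $L$ in $k$ variables.

Wagner and Wopperer [20] use the following case of a product of Birkenmeier and Xiao [1]. Let $N$ and $Q$ be groups. For $s\in Q$ let $\Phi_s$ and $\Psi_s$ be permutations of $N$ fixing the neutral element, both trivial when $s$ is neutral. Then

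$$(a,s)(b,t)=\bigl(\Phi_t(a)\,\Psi_s(b),\ st\bigr) \tag{1}$$

defines a loop $N\rtimes Q$. They determine when $C_3\rtimes (C_2)^n$ is a Bol-loop, starting from the observation that for $N=C_3$ all these permutations are commuting automorphisms.

Since such loops are built from two groups, it is natural to ask: *is every Bol-loop $N\rtimes Q$ with finite $N$ and $Q$ finitely based?* We prove the following.

* The answer is yes if $Q$ is abelian and $N$ has prime order. It is also yes if $N$ and $Q$ are abelian $p$-groups and the $\Phi_s,\Psi_t$ are pairwise commuting automorphisms (Section 2).
* If the automorphisms need not commute, then for every prime $p$ some Bol-loop $(C_p)^6\rtimes(C_p)^3$ is inherently nonfinitely based (Theorem 1).
* A variant of (1) gives an inherently nonfinitely based Bol-loop of exponent 2 and order 128 (Theorem 2).
* For nonabelian $N$ and $Q$ a finite basis may fail to exist even when $\Phi$ is trivial and every $\Psi_s$ is an automorphism (Theorem 3).

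We do not claim that the orders of these examples are minimal.

Two ideas are borrowed. Finite linear algebras without a finite basis go back to Polin [17] (see the survey [3]), and Isaev [11] and Isaev and Kislitsin [12, 13] obtained examples from spaces of triangular matrices. Lemma 2 is a form of their phenomenon and is not claimed as new. Our contribution there is to realise an arbitrary space of matrices by the associators of a Bol-loop of the form (1). Theorem 3 adapts the idea behind Bryant's pointed group [2], with inner mappings in place of his constant. The proofs of the three theorems are self-contained.

## 2 Products with a finite basis

This section uses two published results.

**(A)** (Freese and McKenzie [5], McKenzie [15]) Let $L$ be a finite algebra of finite type in a congruence modular variety. Suppose that for congruences of every subalgebra, $\alpha\le[\beta,\beta]$ implies $\alpha=[\alpha,\beta]$. Then $L$ generates a residually small variety and is therefore finitely based.

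**(B)** (Vaughan-Lee [19]) A centrally nilpotent loop of prime power order is finitely based.

**Proposition 1** *If $N$ has prime order and $Q$ is finite abelian, then every loop $N\rtimes Q$ is finitely based. In particular all loops $C_3\rtimes(C_2)^n$ are finitely based.*

**Proof** A subloop either embeds in $Q$ or has the form $N\rtimes Q_0$. So it suffices to check the implication in (A) for $L=N\rtimes Q$ itself.

Let $\nu$ be the congruence belonging to $N$. It is minimal, and $L/\nu$ is an abelian group, so every commutator of congruences lies below $\nu$. The implication can therefore fail only if $[\beta,\beta]=\nu$ and $[\nu,\beta]=0$. In this case $\beta$ belongs to a normal subloop $N\rtimes Q_0$.

Let $c\in Q_0$, and let $w(c,x,y)$ be a commutator or associator with $c$ as one of its entries. For $x,y$ in the abelian subgroup $Q$ we have $w(c,x,y)=1=w(1,x,y)$. Since $\beta$ centralises $\nu$, the term condition extends this to all $x,y\in L$. Thus $Q_0$ is central, and it defines a congruence $\gamma$ with $\beta=\nu\vee\gamma$ and $[\gamma,\beta]\le\gamma\wedge\nu=0$. Hence $[\beta,\beta]=[\nu,\beta]\vee[\gamma,\beta]=0$, a contradiction. □

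From now on abelian groups are written additively.

**Lemma 1** *Let $N$ and $Q$ be abelian and let all $\Phi_s,\Psi_s$ be automorphisms. Then $N\rtimes Q$ is a Bol-loop if and only if for all $r,s,t\in Q$*

$$\Psi_s\Psi_t\Psi_s=\Psi_{2s+t}, \tag{2}$$

$$\Psi_s\Phi_{s+r}=\Phi_r\Psi_s\Phi_s, \tag{3}$$

$$\Phi_{s+t+r}+\Psi_s\Psi_t\Phi_r=\Phi_r(\Phi_{s+t}+\Psi_s\Psi_t). \tag{4}$$

**Proof** Let $x=(a,s)$, $y=(b,t)$, $z=(c,r)$. The first components of $x(y(xz))$ and $(x(yx))z$ are

$$(\Phi_{s+t+r}+\Psi_s\Psi_t\Phi_r)a+\Psi_s\Phi_{s+r}b+\Psi_s\Psi_t\Psi_sc$$

and

$$\Phi_r(\Phi_{s+t}+\Psi_s\Psi_t)a+\Phi_r\Psi_s\Phi_sb+\Psi_{2s+t}c.$$

The second components agree. □

**Proposition 2** *Let $N$ and $Q$ be finite abelian $p$-groups and let all $\Phi_s,\Psi_t$ be pairwise commuting automorphisms. If $N\rtimes Q$ is a Bol-loop, then it is finitely based.*

**Proof** By (3) the mapping $\Phi$ is a homomorphism, and (2) gives $\Psi_{ks}=\Psi_s^k$. So the $\Phi_s$ and $\Psi_t$ generate a $p$-group. It acts trivially on the factors of some series $0=N_0\le\dots\le N_m=N$ of invariant subgroups. By (1), $N_{i+1}/N_i$ is central in $(N/N_i)\rtimes Q$. Hence the loop is centrally nilpotent and (B) applies. □

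## 3 Bol-loops of order $p^9$

Let $F$ be the field with $p$ elements. A *pencil* is a linear mapping $e\colon U\to\operatorname{End}(V)$, where $U$ and $V$ are vector spaces over $F$ and $U$ is finite. A noncommutative polynomial $f\in F\langle X_1,\dots,X_k\rangle$ is an *identity* of $e$ if $f(e(u_1),\dots,e(u_k))=0$ for all $u_j\in U$. A subspace of $V$ is *invariant* if every $e(u)$ maps it into itself.

Our basic pencil has $U=V=F^2$:

$$\varepsilon(\alpha,\beta)=\begin{pmatrix}\alpha&0\\ \alpha&\beta\end{pmatrix}.$$

We compare it with pencils $\varepsilon_n$, $n\ge2$. For these $U=F^n$, and $V$ has a basis $v_{i,\chi}$, where $i=0,1,2,\dots$ and $\chi$ runs through the dual space $U^*$. We put

$$\varepsilon_n(u)\,v_{i,\chi}=\chi(u)\,(v_{i,\chi}+z_{i+1}),\qquad z_{i+1}=\sum_{\theta\in U^*}v_{i+1,\theta}.$$

The span $V_i$ of the $v_{j,\chi}$ with $j\ge i$ is invariant.

**Lemma 2** *(a) Every identity of $\varepsilon$ in $k<n$ variables is an identity of $\varepsilon_n$.*

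*(b) An invariant subspace containing some $v_{0,\chi}$ with $\chi\ne0$ meets $V_i\setminus V_{i+1}$ for every $i$. In particular it is infinite.*

**Proof** (a) For a polynomial $f$ and $\mathbf a,\mathbf b\in F^k$ define $f'(\mathbf a,\mathbf b)\in F$ by

$$f\bigl(\varepsilon(a_1,b_1),\dots,\varepsilon(a_k,b_k)\bigr)=\begin{pmatrix}f(\mathbf a)&0\\ f'(\mathbf a,\mathbf b)&f(\mathbf b)\end{pmatrix}.$$

Then $(X_jf)'(\mathbf a,\mathbf b)=a_jf(\mathbf a)+b_jf'(\mathbf a,\mathbf b)$. Fix $u_1,\dots,u_k\in U$ and write $\bar\chi=(\chi(u_1),\dots,\chi(u_k))$. We claim that

$$f\bigl(\varepsilon_n(u_1),\dots,\varepsilon_n(u_k)\bigr)v_{i,\chi}=f(\bar\chi)\,v_{i,\chi}+\sum_{\theta}f'(\bar\chi,\bar\theta)\,v_{i+1,\theta}. \tag{5}$$

This is linear in $f$ and true for $f=1$. Suppose that it holds for $f$, and apply $\varepsilon_n(u_j)$. We obtain the right-hand side of (5) for $X_jf$, together with the extra term

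$$\Bigl(\sum_\theta f'(\bar\chi,\bar\theta)\,\theta(u_j)\Bigr)z_{i+2}.$$

Each summand depends only on $\bar\theta$. As $k<n$, the fibres of the linear mapping $\theta\mapsto\bar\theta$ have size divisible by $p$. So the extra term vanishes and (5) follows. If $f$ is an identity of $\varepsilon$, the right-hand side of (5) is zero.

(b) Suppose that the subspace contains a vector $v\equiv v_{i,\chi}\pmod{V_{i+1}}$ with $\chi\ne0$. Choose $\theta$ linearly independent of $\chi$, and choose $u,u'$ with

$$\chi(u)=\theta(u')=1,\qquad \chi(u')=\theta(u)=0.$$

Then $\varepsilon_n(u)v\equiv v_{i,\chi}\pmod{V_{i+1}}$, and its coefficient at $v_{i+1,\theta}$ is 1. Hence $\varepsilon_n(u')\varepsilon_n(u)v$ lies in $V_{i+1}$ and also has coefficient 1 at $v_{i+1,\theta}$. If $b_1,\dots,b_n$ is a basis of $U$, the operator

$$\prod_{j=1}^n\Bigl(1-\bigl(\varepsilon_n(b_j)-\theta(b_j)\bigr)^{p-1}\Bigr)$$

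induces on $V_{i+1}/V_{i+2}$ the coordinate projection onto $v_{i+1,\theta}$. So the subspace contains a vector congruent to $v_{i+1,\theta}$ modulo $V_{i+2}$. Induction on $i$ completes the proof. □

We now turn pencils into loops. Fix $d$ and, for all $\alpha,\beta\in F$, invertible $d\times d$ matrices $\varphi_{\alpha,\beta}$ and $\psi_{\alpha,\beta}$ over $F\langle X,Y\rangle$ with $\varphi_{\alpha,0}(X,0)=\psi_{0,\beta}(0,Y)=1$. Given a pencil $e$, put $Q=F\oplus U$, and for $s=(s_0,u)\in Q$ write $e_s=e(u)$. Then

$$(a,s)(b,t)=\bigl(\varphi_{s_0,t_0}(e_s,e_t)\,a+\psi_{s_0,t_0}(e_s,e_t)\,b,\ s+t\bigr) \tag{6}$$

defines a loop $L(e)$ on $V^d\times Q$.

**Lemma 3** *For every choice of the matrices in (6), each law of $L(\varepsilon)$ in $k<n$ variables holds in $L(\varepsilon_n)$.*

**Proof** Fix a loop word $w$ and $\sigma\in F^k$. Consider arguments $x_j=(a_j,s_j)$ with $s_j=(\sigma_j,u_j)$. Let $c_j\in F$ be the exponent sum of the $j$-th variable in $w$. We claim that there are matrices $D_1,\dots,D_k$ over $F\langle X_1,\dots,X_k\rangle$, depending on $w$ and $\sigma$ but not on the pencil $e$, such that

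$$w(x_1,\dots,x_k)=\Bigl(\sum_jD_j\bigl(e(u_1),\dots,e(u_k)\bigr)a_j,\ \sum_jc_js_j\Bigr).$$

This follows by induction on $w$. If $s=\sum c'_js_j$ is the second component of a subword, then $s_0=\sum c'_j\sigma_j$ is fixed, and $e_s=\sum c'_je(u_j)$ is a fixed polynomial in the $e(u_j)$. Products are then covered by (6). The two divisions use in addition the inverses of $\varphi_{\alpha,\beta}$ and $\psi_{\alpha,\beta}$, which have polynomial entries.

Consequently $w=1$ holds in $L(e)$ if and only if all $c_j$ vanish and, for every $\sigma$, all entries of the $D_j$ are identities of $e$. Now apply Lemma 2(a). □

It remains to choose the matrices so that $L(e)$ is a Bol-loop of the form (1) from which $e$ can be recovered. Take $d=3$ and

$$A_s=\begin{pmatrix}0&e_s&-s_0\\0&0&0\\0&0&0\end{pmatrix},\qquad B_s=\begin{pmatrix}0&0&0\\ s_0&0&0\\ e_s&0&0\end{pmatrix}.$$

Both are linear in $s$, and

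$$A_sA_t=B_sB_t=0,\qquad A_tB_s=\operatorname{diag}(s_0e_t-t_0e_s,\,0,\,0). \tag{7}$$

In particular $A_sB_s=0$. Put

$$\Psi_s=1+A_s,\qquad \Theta_s=1+B_s,\qquad \Phi_s=\Psi_s^{-1}\Theta_s=1-A_s+B_s.$$

Since $\Psi_s$ and $\Theta_s$ are unitriangular, the inverses of $\Phi_s$ and $\Psi_s$ have polynomial entries. So the product $V^3\rtimes Q$ given by (1) is a case of (6). We call it $L(e)$ for the rest of this section.

**Proposition 3** *For every pencil $e$ the loop $L(e)=V^3\rtimes Q$ is a Bol-loop. For $v\in V$ and $u\in U$ put $\hat v=((v,0,0),0)$, $y=(0,(1,0))$ and $z=(0,(0,u))$. Then*

$$\bigl((\hat v\,y)z\bigr)\,\backslash\,\bigl(\hat v\,(yz)\bigr)=\widehat{e(u)v}. \tag{8}$$

**Proof** By (7) the mappings $\Psi$ and $\Theta$ are homomorphisms. So (2) holds, and both sides of (3) equal $\Psi_r^{-1}\Theta_{r+s}$. With $h=s+t$ the two sides of (4) are

$$\Psi_r^{-1}(\Phi_h+\Psi_h)\Theta_r\qquad\text{and}\qquad\Psi_r^{-1}\Theta_r(\Phi_h+\Psi_h).$$

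They are equal, because $\Phi_h+\Psi_h=2+B_h$ commutes with $\Theta_r=1+B_r$. By Lemma 1 we have a Bol-loop.

Now let $a=(v,0,0)$, $s=(1,0)$ and $t=(0,u)$. Every $A_r$ annihilates $a$. Therefore the first components of $\hat v(yz)$ and $(\hat vy)z$ are

$$\Phi_{s+t}a=a+B_sa+B_ta,\qquad \Phi_t\Phi_sa=a+B_sa+B_ta-A_tB_sa.$$

Their difference is $A_tB_sa=(e(u)v,0,0)$, which is fixed by $\Psi_{s+t}$. Since $(b,r)\backslash(b',r)=(\Psi_r^{-1}(b'-b),0)$, we obtain (8). □

**Theorem 1** $\bigl((C_p)^6\rtimes(C_p)^3\bigr)$ *For every prime $p$ the loop $L(\varepsilon)$ is an inherently nonfinitely based Bol-loop. It is a semidirect product $(C_p)^6\rtimes(C_p)^3$ in which all $\Phi_s$ and $\Psi_s$ are automorphisms and $\Psi$ is a homomorphism.*

**Proof** Only $(*)$ remains to be shown. Given $k$, choose $n>k$ with $n\ge2$, and a vector $v=v_{0,\chi}$ with $\chi\neq0$. Let $H$ be the subloop of $L(\varepsilon_n)$ generated by $\hat v$ and the finite set $\{0\}\times Q$. By Lemma 3 it satisfies all laws of $L(\varepsilon)$ in $k$ variables.

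The set $\{v'\in V:\widehat{v'}\in H\}$ is an additive subgroup, hence a subspace. It contains $v$, and it is invariant by (8). By Lemma 2(b) it is infinite, and so is $H$. □

**Remark 1** No finite set of laws defines the variety generated by $L(\varepsilon)$ even among finite loops. Indeed, replace $V$ by $V/V_i$ in the last proof. For fixed $k$ this gives finite loops of order at least $p^i$, with a bounded number of generators, which satisfy all laws of $L(\varepsilon)$ in $k$ variables. For large $i$ they lie outside that variety, because it is locally finite.

## 4 Bol-loops of exponent 2

In (6) the coefficient of $a$ may depend on both $s$ and $t$, which (1) does not allow. This freedom gives a smaller example, of the kind of index two extensions studied by Kiechle and Nagy [14].

Let $p=2$ and $d=2$. In this section $L(e)$ denotes the loop on $V^2\times Q$ with

$$(a,s)(b,t)=(a+b+t_0K_sa,\ s+t),\qquad K_s=(1+s_0)\begin{pmatrix}e_s&e_s^2\\1&e_s\end{pmatrix}.$$

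We have $s_0K_s=0$ and $K_s^2=0$, identically in $e_s$. So $1+t_0K_s$ is its own inverse, and this is again a case of (6).

**Theorem 2** *The loop $L(\varepsilon)$ is an inherently nonfinitely based Bol-loop of exponent 2 and order 128.*

**Proof** The order is $4^2\cdot8$, and $s_0K_s=0$ gives $xx=1$. For $x=(a,s)$, $y=(b,t)$ and $z=(c,r)$ we compute

$$x(y(xz))=\bigl(c+b+t_0K_sa+(s_0+r_0)K_tb,\ t+r\bigr).$$

Thus $x(yx)=(b',t)$ with $b'=b+t_0K_sa+s_0K_tb$. From $t_0K_t=K_t^2=0$ we get $K_tb'=K_tb$. Hence $(x(yx))z=(c+b'+r_0K_tb,\,t+r)$, and the Bol identity holds.

Choose $n$ and $v$ as in the proof of Theorem 1. Let $H\le L(\varepsilon_n)$ be generated by $((0,v),0)$ and $\{0\}\times Q$. By Lemma 3 and $(*)$ it suffices to show that $H$ is infinite.

As $(0,s)(b,t)=(b,s+t)$, we have $H=M\times Q$ for a subspace $M$ of $V^2$. The products $(a,s)(0,t)$ with $t_0=1$ show that $K_sM\subseteq M$ for all $s$. For $u\in U$ put

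$$W_u=\{w\in V:(\varepsilon_n(u)w,\,w)\in M\}.$$

For $s=(0,u+u')$ we have

$$K_s\bigl(\varepsilon_n(u)w,\,w\bigr)=\bigl(\varepsilon_n(u+u')w',\,w'\bigr),\qquad w'=\varepsilon_n(u')w.$$

So $\varepsilon_n(u')W_u\subseteq W_{u+u'}$. The finite sum $\sum_uW_u$ is therefore invariant, and it contains $v\in W_0$. By Lemma 2(b) some $W_u$ is infinite, and hence so is $H$. □

Direct products with cyclic groups give examples of the orders considered in [20].

**Corollary 1** *For every $n\ge7$ there is an inherently nonfinitely based Bruck loop of order $3\cdot2^n$. For every $n\ge9$ there is an inherently nonfinitely based Bol-loop $N\rtimes(C_2)^3$ of order $3\cdot 2^n$ with $N$ abelian.*

Bruck loops of odd prime power order are centrally nilpotent (Glauberman [6]). Together with (B) and Theorems 1 and 2 this decides the question for each prime.

**Corollary 2** *Let $p$ be a prime. All Bruck loops of $p$-power order are finitely based if and only if $p$ is odd. For no $p$ are all Bol-loops of $p$-power order finitely based.*

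## 5 A Bol-loop with trivial $\Phi$

Let a group $S$ act on a group $N$ from the right by automorphisms $a\mapsto a^s$. In this section $N\rtimes S$ has the multiplication

$$(a,s)(b,t)=(a\,b^s,\ st). \tag{9}$$

This is (1) with trivial $\Phi$; for such one-sided products see [9, 10]. With $b^{s^{-1}}$ in place of $b^s$ it would be a group. As it stands it is a Bol-loop, since for $x=(a,s)$, $y=(b,t)$, $z=(c,r)$ both sides of the Bol identity equal $(a\,b^sa^{ts}c^{sts},\,stsr)$.

Let $G=GL_2(3)$, with centre $Z=\{\pm1\}$ and normal quaternion subgroup $P$. Let $S=G/Z\cong S_4$ act on $G$ by conjugation and on powers of $G$ diagonally. We have $G/P\cong S_3$, $S'=SL_2(3)/Z$ and $S''=P/Z$. The elements of $SL_2(3)\setminus P$ act on $P/Z$ without nontrivial fixed points. This gives two facts.

(i) For $c\in G$ and $\tau\in S'$ the element $c^\tau c^{-1}$ lies in $SL_2(3)$. It lies outside $P$ exactly when $\tau\notin S''$ and $\det c=-1$.

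(ii) For $q\in P$ and $y\in SL_2(3)$ the commutator $[q,y]$ lies in $P$. It lies outside $Z$ exactly when $q\notin Z$ and $y\notin P$.

Call a loop word *coarse* if its value at arguments $(c_j,s_j)\in G\rtimes S$ always lies in $Z\times\{1\}$ and depends only on the $\det c_j$ and the $s_j$.

**Lemma 4** *For every $n\ge1$ there is a coarse word $w_n(u,v,u',v',x_1,\dots,x_n)$ with the following property. For suitable fixed $u,v,u',v'\in\{1\}\times S$, its value at $x_j=(c_j,s_j)$ is $(-1,1)$ exactly when $\det c_j=-1$ for all $j$.*

**Proof** The permutation $\lambda_{u,v}(x)=(uv)\backslash(u(vx))$ and its inverse are given by loop words. If $u$ and $v$ have second components $s$ and $t$, then (9) gives

$$\lambda_{u,v}(c,r)=(c^\tau,r),\qquad \tau=tst^{-1}s^{-1}\in S'.$$

Let $\mu$ be the commutator of the permutations $\lambda_{u,v}$ and $\lambda_{u',v'}$. Then $\mu(c,r)=(c^\sigma,r)$, where $\sigma\in S''$ depends only on the second components of $u,v,u',v'$.

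Put $y_j=\lambda_{u,v}(x_j)/x_j=(c_j^\tau c_j^{-1},1)$. Computing in the subgroup $G\times\{1\}$, put

$$q_1=y_1^{-1}\mu(y_1),\qquad q_j=[q_{j-1},y_j]\quad(2\le j\le n),\qquad w_n=q_n^2.$$

Here $q_1$ is the commutator of $y_1$ with an element of $P$ representing $\sigma$. By (i) and (ii), $q_n\in P$, and $q_n\notin Z$ exactly when $\sigma\ne1$, $\tau\notin S''$ and all $\det c_j=-1$. In this case $w_n=-1$, and otherwise $w_n=1$. So $w_n$ is coarse.

Every 3-cycle is a commutator in $S_4$. We may therefore choose $u,v,u',v'$ so that $\lambda_{u,v}$ and $\lambda_{u',v'}$ are induced by noncommuting 3-cycles. Then $\tau\notin S''$ and $\sigma\neq1$. □

**Theorem 3** $(N\rtimes S_4)$ *Let*

$$N=\{(g,h)\in G^2:\det g=\det h\}\big/\langle(-1,-1)\rangle.$$

*The Bol-loop $N\rtimes S$ of order $2^9\cdot3^3$ given by (9) is not finitely based.*

**Proof** We have $|N|=48\cdot24/2$, which gives the order. Words are evaluated coordinatewise in $G^2\rtimes S$. Hence $w=1$ is a law of $N\rtimes S$ if and only if $w$ is coarse.

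Let $I=(C_2)^n$. Let $G_n$ be the group of all $(g_i)\in G^I$ for which $i\mapsto\det g_i$ is a character of $I$. Let $Z_n$ be the group of all $(z_i)\in Z^I$ with $\prod_iz_i=1$. Put $L_n=(G_n/Z_n)\rtimes S$.

Evaluate a coarse word at $k<n$ elements of $G_n\rtimes S$. The value lies in $Z^I\times\{1\}$. Its coordinates are constant on the cosets of the common kernel of $k$ characters of $I$. This kernel has even order, so the value lies in $Z_n\times\{1\}$. Thus $L_n$ satisfies every law of $N\rtimes S$ in fewer than $n$ variables.

Now take $u,v,u',v'$ from Lemma 4, and choose $x_j\in G_n\times\{1\}$ whose determinant is the $j$-th coordinate character of $I$. Then exactly one coordinate of $w_n$ equals $-1$. So the law $w_n=1$ of $N\rtimes S$ fails in $L_n$. Since $n$ is arbitrary, the laws of $N\rtimes S$ do not follow from those in any bounded number of variables. □
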